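\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\par\vspace{1ex}\noindent{\bf #1.}\ }
\newcommand{\CC}{{\cal C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Missing Values Square the Sample Complexity of Learning Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian networks are commonly learned by adding up estimates of mutual information. From $n$ complete observations, a network on $p$ categorical variables with a bounded number of parents per node can be learned with squared Hellinger error $p/n$, up to logarithmic factors. This paper deals with samples in which a fixed fraction of the values is missing completely at random. The minimax error is shown to become $p/\sqrt n$, again up to logarithmic factors, so that the required sample size is squared. This happens for every positive missing fraction: with two parents per node if the number of categories is a large enough constant, and with binary variables if the number of parents is. The lower bound holds for all estimators, and is matched by mutual information computed from the available cases. Its proof hides the direction in which a reversible circuit was run. The loss is due to the unknown order of the variables. For a known order, and for trees, the error $p/n$ is recovered in polynomial time at every missing fraction, by using confidence bounds for differences of mutual informations.
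\end{abstract}

\section{Introduction}

Consider $n$ independent units, each described by $p$ variables with at most $k$ categories. Their joint distribution $P$ is an unknown \emph{Bayesian network} in which every node has at most $d$ parents. Each of the $np$ values is lost with probability $\delta$, independently of the values and of the other losses. This is the simplest case of data \emph{missing completely at random} \cite{LR87}. We ask how accurately $P$ can be learned when $d$, $k$ and $\delta$ are fixed.

The usual tool is \emph{mutual information}. The score of a graph is the sum, over its nodes, of the mutual information between the node and its parents, and one looks for a graph of high score \cite{CL68,Hof93}. Hutter and Zaffalon \cite{HZ05} derived the posterior mean and variance of a single mutual information from complete and from incomplete samples, and proposed to use them to infer network structures reliably. In both cases the standard deviation is generically of order $n^{-1/2}$. Adding up $p$ such errors gives a guarantee of order $p/\sqrt n$ for the learned network.

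With complete data this guarantee is far from the truth, and $p/n$ can be attained \cite{BCD20}. For trees the reason is well understood: all scores are computed on the same units, and their errors cancel when good graphs are compared \cite{BGPV21,DP21}. With incomplete data different scores are computed on different units. One may suspect that this is only a defect of the method. After all, every node is observed together with its parents in a constant fraction of the units, so missing values should cost a constant factor.

We show that the loss is real. Up to logarithmic factors the minimax error is $p/\sqrt n$, as soon as the product of $d$, $\log k$ and $-\ln(1-\delta)$ exceeds an absolute constant. Accuracy $\eps$ then takes about $p^2/\eps^2$ units instead of $p/\eps$, whatever the method and the computing time. Section \ref{secRisk} states the result and proves the upper bound.

The lower bound takes three steps. In Section \ref{secCirc} we run a reversible circuit forward and backward. This gives two networks, with opposite orders, that differ only on an event of small probability $\eta$. That event cannot be recognized from the input and a part of the output. In Section \ref{secMask} we rebuild the circuit so that it still cannot be recognized when a small fraction of the inner variables is seen. In Section \ref{secAmp} we raise this fraction to any constant below one. The two networks are then told apart by about $1/\eta$ complete units, but only by about $1/\eta^2$ incomplete ones.

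To our knowledge, no earlier lower bound shows that such missing values change the exponent of the rate for Bayesian networks. The closest work is by Balov \cite{Bal13}. He proved that a particular score, the likelihood averaged over the available cases, needs a penalty larger than $n^{-1/2}$ to be consistent, against $n^{-1}$ for complete data. This leaves open what other methods can do, for instance the full likelihood used by structural EM \cite{Fri97}. The quadratic lower bound of \cite{BGPV21} concerns complete data from a distribution outside the model. For undirected models with bounded interactions, erasures are known to cost constant factors \cite{HKM17,GKK19}. Erasures do change the exponent in population recovery, where the distribution is unrestricted \cite{PSW17}. The causal information lost by releasing only marginal tables is studied in \cite{BMC16,Bat26}.

Several of our tools are borrowed. Reversible computation is due to Bennett \cite{Ben73}, and Janzing \cite{Jan07} used reversible circuits as causal models. Computing on additive shares to resist probing comes from \cite{ISW03,Ajt11}, and the recursion with a gadget of constant size from \cite{AIS18}. Section \ref{secAmp} uses masking and summation devices from secure computation \cite{GMW87,Cha88,Bea91}. We need versions that remain Bayesian networks in both directions, and we prove them in full.

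In Section \ref{secFast} we show that the loss disappears if the order of the variables is known, or if the network is a tree. Section \ref{secApp} discusses the consequences for the use of mutual information and the scope of the result. Section \ref{secConc} concludes.

\section{Risk and Mutual Information Scores}\label{secRisk}

\head{Setup}
A \emph{network} is a distribution $P(x)=\prod_vP(x_v|x_{G_v})$ on $\{1,\dots,k\}^p$, where $G$ is a directed acyclic graph whose parent sets $G_v$ have at most $d$ elements. Zero probabilities are allowed. We measure error by the squared Hellinger distance
\[
 h(P,Q):=1-\sum_x\sqrt{P(x)Q(x)}=\tfrac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .
\]
We recall that $\sqrt h$ is a metric, that $1-h$ is multiplicative over independent components, and that $h$ does not increase under a randomized map. The total variation distance is at most $\sqrt{2h}$, and $2h(P,Q)\le D(P\|Q)$, the Kullback--Leibler divergence.

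The marginal of $P$ on a set $T$ of variables is $P_T$, and the law of one incomplete unit is $P^\delta$. Thus $h(P^\delta,Q^\delta)$ is the average of $h(P_T,Q_T)$ over the observed set $T$. The minimax risk is
\[
 R:=\inf_{\hat P}\ \sup_P\ E[h(P,\hat P)] .
\]
The supremum is over networks. The infimum is over all estimators based on $n$ incomplete units, which may know $\delta$ and need not return a network. Throughout, $n\ge6$, $k\ge2$, $0\le\delta<1$ and $\ell:=\ln(pn)$. The letters $c,C$ denote positive constants that depend only on $d,k,\delta$ and may change from line to line.

\head{Main result}
{\it There is an absolute constant $a$ with the following property. Let $d\ge2$ and
\begin{equation}\label{cond}
 d\cdot\log_2k\cdot\ln\frac1{1-\delta}\ \ge\ 720 .
\end{equation}
Then, for all $p\ge C(\ln n)^a$,
\begin{equation}\label{slow}
 c\,\min\Big\{1,\frac p{\sqrt n\,(\ln n)^a}\Big\}\ \le\ R\ \le\ C\,\min\Big\{1,\frac{p\,(\ln n)^2}{\sqrt n}\Big\}.
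\end{equation}
On the other hand, suppose that $\delta=0$, or that $d=1$, or that the graphs are required to respect a given order of the variables. Then, whether or not (\ref{cond}) holds,
\begin{equation}\label{fast}
 c\,\min\Big\{1,\frac pn\Big\}\ \le\ R\ \le\ C\,\frac{p\,\ell^2}n .
\end{equation}
In the last two cases the upper bound is attained in time polynomial in $p$ and $n$.}

\vspace{1ex}
For any $\delta>0$, condition (\ref{cond}) is met by $d=2$ with a large $k$, and by $k=2$ with a large $d$. It is also met by $d=k=2$ with $\delta$ close to one. Some growth of $p$ is needed in (\ref{slow}), because for fixed $p$ a constant fraction of the units is complete.

\head{Scores from the available cases}
Let $T$ be a set of at most $d+1$ variables. For each cell $x_T$, count the units in which all of $T$ is observed and equals $x_T$, and let $\tilde n$ be this count plus one. The count is binomial with mean $\nu:=n(1-\delta)^{|T|}P_T(x_T)$. Normalizing the $\tilde n$ gives a table $\hat\pi_T$, the posterior mean under the uniform prior.

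By Bernstein's inequality and a union bound, with probability at least $1-1/n$ we have $|\tilde n-\nu|\le C(\sqrt{\nu\ell}+\ell)$ for all $T$ and all cells. This implies $\nu\le C\ell\tilde n$, and hence $(\tilde n-\nu)^2\le C\ell^2\tilde n$. Writing $\nu_+$ for the sum of the $\nu$ and using $\ln y\le y-1$ twice, we get
\[
 \nu_+D(P_T\|\hat\pi_T)\le\sum\Big(\nu\ln\frac\nu{\tilde n}+\tilde n-\nu\Big)\le\sum\frac{(\nu-\tilde n)^2}{\tilde n}\le C\ell^2 .
\]
So, on this event,
\begin{equation}\label{beta}
 D(P_T\|\hat\pi_T)\le\beta:=C\ell^2/n\qquad\mbox{for all }T .
\end{equation}

For a node $v$ and a set $U\not\ni v$ with $|U|\le d$, let $I_v(U)$ be the mutual information of $X_v$ and $X_U$. Let $\hat\pi(x_v|x_U)$ be the conditional table derived from $\hat\pi_{U\cup\{v\}}$, and put $\eps_v(U):=E\ln[P(X_v|X_U)/\hat\pi(X_v|X_U)]$. The chain rule gives $0\le\eps_v(U)\le\beta$. For a graph $G$, define the score $S(G):=\sum_vI_v(G_v)$ and the network $\hat P_G:=\prod_v\hat\pi(x_v|x_{G_v})$. If $G^*$ is a graph of $P$, expanding the logarithms gives the identity of Chow and Liu,
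\begin{equation}\label{CL}
 D(P\|\hat P_G)=S(G^*)-S(G)+\sum_v\eps_v(G_v)\ \le\ S(G^*)-S(G)+p\beta .
\end{equation}

By (\ref{beta}) and Pinsker's inequality, every cell of $\hat\pi_T$ is accurate to $C\ell/\sqrt n$. Recall that $|y\ln y-y'\ln y'|\le\tau\ln(1/\tau)$ for $y,y'\in[0,1]$ with $|y-y'|\le\tau\le1/e$. Hence the mutual information of the table $\hat\pi_{U\cup\{v\}}$ differs from $I_v(U)$ by at most $C\ell^2/\sqrt n$. A graph $\hat G$ that maximizes the estimated score therefore has $S(G^*)-S(\hat G)\le Cp\ell^2/\sqrt n$, and (\ref{CL}) yields $R\le Cp\ell^2/\sqrt n$. Since $R\le1$, only $p\le\sqrt n$ matters, and the upper bound in (\ref{slow}) follows.

\head{Complete data}
For $\delta=0$ the upper bound in (\ref{fast}) is standard, and we recall the argument. Let $\cal F$ be the set of networks whose table entries are multiples of $1/M$, with $M=2kpn$. Then $\ln|{\cal F}|\le Cp\ell$. The tables of $P$ can be rounded so that every entry keeps at least a fraction $1-k/M$ of its value. So some member of $\cal F$ has at least half the likelihood of $P$. By Markov's inequality for the square root of the likelihood ratio, a given $Q$ does so with probability at most $\sqrt2\,e^{-nh(P,Q)}$. A union bound shows that maximum likelihood over $\cal F$ has risk at most $Cp\ell/n$.

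\head{From two networks to a lower bound}
Suppose that $P_0,P_1$ are networks on $N\le p$ variables with $h(P_0,P_1)=h_0>0$ and $h(P_0^\delta,P_1^\delta)\le1/(8n)$. We show by Assouad's method that
\begin{equation}\label{assouad}
 R\ \ge\ \tfrac1{64}\min\{1,\ ph_0/N\}.
\end{equation}
Let $m:=\min\{\lfloor p/N\rfloor,\lfloor1/h_0\rfloor\}$. For $\tau\in\{0,1\}^m$, let $P_\tau$ be the product of $P_{\tau_1},\dots,P_{\tau_m}$, padded with constant variables. If $\tau$ and $\tau'$ differ in $i$ places, then $h(P_\tau,P_{\tau'})=1-(1-h_0)^i\ge ih_0/2$.

Given an estimator $\hat P$, let $P_{\hat\tau}$ be the nearest member of this family. By the triangle inequality, $h(P_\tau,\hat P)$ is at least $h_0/8$ times the number of places in which $\hat\tau$ is wrong. Changing one place of $\tau$ changes the law of the whole sample by at most $\sqrt{2n/(8n)}=1/2$ in total variation. For uniform $\tau$, each place is therefore wrong with probability at least $1/4$. Hence $R\ge mh_0/32$, which gives (\ref{assouad}).

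Taking $N=1$ and $h_0=1/(8n)$ proves the lower bound in (\ref{fast}) in all three cases. For (\ref{slow}) we need a small pair with $h_0$ close to $n^{-1/2}$.

\section{Circuits Run Forward and Backward}\label{secCirc}

\head{Setup}
All sums of bits are modulo two, except that $|x|$ denotes the number of ones in $x$. A \emph{circuit} $\CC$ is a sequence of gates acting on one-bit \emph{registers}, each of which is used by some gate. Every register comes with a distribution on $\{0,1\}$, and $\mu$ denotes their product. A gate adds one bit, its \emph{increment}, to its targets. There are two kinds.
\begin{itemize}
\item A \emph{deterministic gate} has one target and at most two other registers as controls. Its increment is the product of the controls, or $1$ if there are none.
\item A \emph{coin gate} has one or two targets. Its increment is a fresh fair coin.
\end{itemize}
The gates that involve a register cut it into \emph{wires}. Its first and last wires are its \emph{terminals}. The \emph{variables} of the circuit are its wires and increments. A \emph{trace} $\omega$ is an assignment to them that obeys all the gates.

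A trace is determined by the coins and the initial terminals $\omega_{\rm in}$. Since each gate can be undone, it is also determined by the coins and the final terminals $\omega_{\rm out}$. If there are $g$ coin gates, we thus have two distributions on traces,
\begin{equation}\label{PQ}
 P(\omega):=2^{-g}\mu(\omega_{\rm in}),\qquad Q(\omega):=2^{-g}\mu(\omega_{\rm out}).
\end{equation}
Both are networks with $d=k=2$. In both, the coins are roots, and a deterministic increment has the incoming control wires as parents. In $P$ the initial terminals are roots, and an outgoing wire has as parents its incoming wire and, for a target, the increment. In $Q$ the final terminals are roots, and an incoming wire has as parents its outgoing wire and, for a target, the increment.

\head{Leakage}
We divide the registers into \emph{data} and \emph{auxiliary} ones. The \emph{sites} of a circuit are its gates and its terminals. A leaking gate reveals its increment and all its incoming and outgoing wires. A leaking terminal reveals its value.

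Draw a set $\Lambda$ of leaking sites as follows, independently across sites and independently of the trace. A gate leaks with probability $\gamma$, a data terminal leaks with probability $1-\theta$, and an auxiliary terminal always leaks. We write
\[
 \Phi(\CC,\gamma,\theta):=E[h(P_\Lambda,Q_\Lambda)],
\]
where $P_\Lambda,Q_\Lambda$ are the laws of the revealed values. This quantity can only grow if the leak probabilities of some sites are raised.

\head{A circuit whose direction is hard to see}
Fix an integer $j\ge1$ and $0<\theta\le1$, and put $\eta:=2^{-j}$ and $t:=\lceil8j/\theta\rceil$. We construct a circuit $\CC_0$ with at most $t^{a_0}$ sites, $a_0$ an absolute constant, such that
\begin{equation}\label{base}
 h(P,Q)=\big(1-\tfrac{\sqrt8}3\big)\eta\ \ge\ \eta/18,\qquad \Phi(\CC_0,0,\theta)\le(8t+2)\,\eta^2 .
\end{equation}
There are $t$ data registers, each equal to one with probability $1/3$. The circuit shuffles them and then, with probability $\eta$, flips the first. The auxiliary registers are \emph{seed} registers, which are uniform, and \emph{scratch} registers, which are zero with probability one. The circuit has five stages.
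\begin{enumerate}
\item Apply a coin gate to each seed register.
\item From the seeds compute into the scratch registers a bit $\phi$, the product of $j$ seeds. From other seeds, read as $t$-bit integers $U_2,\dots,U_t$, compute the indicators of the events $(U_i\bmod i)+1=i'$, for all $i'<i$. This takes polynomially many AND and NOT operations, each written into a new scratch register.
\item For $i=2,\dots,t$, swap data registers $i$ and $i'$ if the corresponding indicator is one. A controlled swap takes three deterministic gates. Then add $\phi$ to the first data register.
\item Apply the gates of stage 2 in reverse order.
\item Apply a coin gate to each seed register.
\end{enumerate}
Stage 3 is the Fisher--Yates shuffle. Each permutation has probability between $(1-t2^{-t})^t/t!$ and $(1+t2^{-t})^t/t!$, which is within a factor two of $1/t!$ because $t\ge8$.

Let $x$ and $y$ be the initial and final data. The scratch registers end as they began, so (\ref{PQ}) gives
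\begin{equation}\label{ratio}
 Q(\omega)=2^{|x|-|y|}P(\omega).
\end{equation}
The factor is $1$ if $\phi=0$. Given $\phi=1$, under $P$ it is $2$ with probability $1/3$ and $1/2$ otherwise. Hence $1-h(P,Q)=1-\eta+\eta\sqrt8/3$, which is the first part of (\ref{base}).

For the second part, no gate leaks. Under $P$ the auxiliary terminals are independent of $(x,y)$, because of stages 1 and 5. By (\ref{ratio}) they are so under $Q$ too, with the same law, and we may ignore them. Let $J\subseteq\{2,\dots,t\}$ index the final data terminals, other than the first, that do not leak. We reveal everything else, that is $o:=(x,y_{J^c})$.

Let $M_0$ and $M_1$ be the forward laws that $o$ would have, given $\phi=0$ and $\phi=1$, if the shuffle were exactly uniform. By the factor two above and by (\ref{ratio}),
\[
 P(o)\ge M_0(o)/4,\qquad|P(o)-Q(o)|\le P(o,\phi=1)\le2\eta M_1(o).
\]
Explicitly, $M_0(o)=\mu(x)\binom{|J|}w\big/\binom t{|x|}$ with $w:=|x|-|y_{J^c}|$, and $M_1(o)$ is the same expression with $w+1$ or $w-1$ in place of $w$. So $M_1(o)\le tM_0(o)$ whenever $M_0(o)>0$. If $M_0(o)=0<M_1(o)$, the hidden bits are all equal, which has probability at most $2(2/3)^{|J|}$. Using $(\sqrt P-\sqrt Q)^2\le\min\{(P-Q)^2/P,\ |P-Q|\}$, we obtain
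\[
 \sum_o\big(\sqrt{P(o)}-\sqrt{Q(o)}\big)^2\le16t\eta^2+4\eta\,(2/3)^{|J|}.
\]
The mean of $(2/3)^{|J|}$ is $(1-\theta/3)^{t-1}\le\eta$. This completes the proof of (\ref{base}).

\section{Hiding the Gates}\label{secMask}

A single leaking gate of $\CC_0$ may reveal $\phi$. We now turn any circuit $\CC$ into a circuit $\CC'$, with at most $73$ times as many sites, such that for $\gamma\le1/5256$
\begin{equation}\label{mask}
 h(P',Q')=h(P,Q),\qquad\Phi(\CC',\gamma,\theta)\le\Phi\big(\CC,\ 2628\gamma^2,\ (1-8\gamma)\theta\big).
\end{equation}

\head{The masked circuit}
Replace each register $u$ by five \emph{shares} $u_1,\dots,u_5$, whose sum will represent $u$. The share $u_1$ inherits the distribution of $u$ and its status as data or auxiliary. The other four are uniform and auxiliary. A \emph{pass} on $u$ consists of four coin gates with targets $(u_1,u_2),\dots,(u_4,u_5)$. It adds a uniform vector of even weight to the shares. Each site of $\CC$ is replaced by a \emph{block} of gates.
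\begin{itemize}
\item An initial terminal of $u$ becomes four gates that add $u_2,\dots,u_5$ to $u_1$, followed by a pass. A final terminal becomes a pass followed by the same four gates.
\item A gate becomes two passes on each register involved, then a \emph{core}, then two more passes on each register involved. On each register the first and the last of the four passes are called \emph{outer}.
\item The core of a deterministic gate has one deterministic gate for each way of choosing one share of every control. All of them act on the first share of the target. The core of a coin gate consists of two coin gates, each acting on the first shares of the targets.
\end{itemize}
A gate block has at most $48+25=73$ gates, and a terminal block has $8$ gates and $5$ terminals.

A trace $\omega'$ of $\CC'$ determines a trace $\omega$ of $\CC$: sum the shares between blocks, and sum the increments within each core. The terminals of $u$ equal those of $u_1$. The traces $\omega'$ over a given $\omega$ are freely parametrized by the initial values of the new shares, the coins of the passes, and the first coin of each coin core. By (\ref{PQ}), both $P'$ and $Q'$ are constant on this set. So $P'$ and $Q'$ arise from $P$ and $Q$ by the same randomized map, which draws these parameters as fair coins. Since $\omega$ is also a function of $\omega'$, we get $h(P',Q')=h(P,Q)$.

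\head{What the masked circuit leaks}
Fix the set $\Lambda'$ of leaking sites of $\CC'$. Call a gate of $\CC$ \emph{exposed} if at least two gates of its block leak. Call a terminal of $\CC$ exposed if it is auxiliary, if a gate of its block leaks, or if the corresponding terminal of the first share leaks. We use the same word for the blocks. Our claim is that \emph{the law of the values revealed by $\Lambda'$, given $\omega$, depends only on the values of $\omega$ at the exposed sites.}

Call a pass \emph{silent} if it lies in an unexposed block and none of its gates leaks. Given $\omega$, the sum of the five shares leaving a pass is fixed, and the pass makes them uniform subject to this sum, whatever happened before. We may therefore discard what enters each silent pass, and draw what leaves it as an independent uniform sharing of the right value. This cuts the circuit into parts that are driven by independent randomness.

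In an unexposed terminal block the pass is silent. In an unexposed gate block, either all outer passes are silent, or one outer pass holds the only leaking gate and all other passes are silent. So every leaking site lies in a part of one of four kinds.

(i) The exposed blocks, together with the non-silent outer passes adjacent to them. They are driven by sharings of wires incident to exposed sites, by the values of exposed initial terminals, by the increments of exposed coin gates, and by fair coins. Their law depends only on $\omega$ at the exposed sites.

(ii) One or two non-silent outer passes on a wire of $\CC$ that joins two unexposed sites. They act on a uniform sharing and contain at most two leaking gates, which touch at most four shares. Flipping an untouched share changes the value of the wire and nothing that is revealed. So the law of what is revealed does not depend on $\omega$.

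(iii) What lies between the outer passes of an unexposed gate block, when these are all silent. The registers enter as independent uniform sharings, and at most one gate leaks. If it belongs to a pass, it sees two shares of a uniform sharing and a fresh coin. This is also true after the core, which only adds a bit determined by $\omega$ to the first share of each target. If it belongs to the core, it sees one share of each register involved. The share of a target is its value on entering the core, plus a function of the control shares or of the core's coins, so it is uniform and independent of these. Each single coin of a coin core is fair given $\omega$. In all cases the incoming wires and the coin, if any, are independent fair bits. They determine all that the gate reveals.

(iv) The terminals of $u_2,\dots,u_5$ in an unexposed terminal block. They are four fair coins, or four shares of a uniform sharing. In both cases they are independent fair bits.

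This proves the claim. If $\Lambda$ is the set of exposed sites, it follows that $h(P'_{\Lambda'},Q'_{\Lambda'})\le h(P_\Lambda,Q_\Lambda)$. The blocks are disjoint, so the sites of $\CC$ are exposed independently. A gate is exposed with probability at most $\binom{73}2\gamma^2=2628\gamma^2$. A data terminal is unexposed with probability at least $(1-8\gamma)\theta$. Averaging over $\Lambda'$ proves (\ref{mask}).

\head{Iteration}
Let $\gamma_0:=1/5256$ and $\gamma_{i+1}:=2628\gamma_i^2$. Then $\gamma_i\le2^{-2^i}$ and $\gamma_{i+1}\le\gamma_i/2$, so that $\prod_i(1-8\gamma_i)\ge1/2$. Given $j$ and $\theta$, build $\CC_0$ with $\theta/2$ in place of $\theta$, and mask it $\lceil\log_2t\rceil$ times. The resulting circuit $\CC_*$ has size polynomial in $t$. By (\ref{mask}), (\ref{base}) and a union bound over the gates of $\CC_0$,
\[
 \Phi(\CC_*,\gamma_0,\theta)\le\Phi(\CC_0,2^{-t},\theta/2)\le(8t+2)\eta^2+t^{a_0}2^{-t}.
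\]
The last term is at most an absolute constant times $\eta^2$, since $2^{-t/2}\le\eta^2$.

Now let single variables be revealed, independently. Suppose that each terminal stays hidden with probability at least $\theta$, and that every other variable is revealed with probability at most $e^{-10}$. Each of the latter is an increment or an outgoing wire of exactly one gate. A gate has at most four of these, and $4e^{-10}<\gamma_0$. So this reveals no more than the leakage above. With absolute constants $C_0$ and $a_1$, the circuit $\CC_*$ has at most $C_0(j/\theta)^{a_1}$ variables, and the revealed set $T$ satisfies
\begin{equation}\label{pair}
 h(P,Q)\ge2^{-j}/18,\qquad E[h(P_T,Q_T)]\le C_0\,(j/\theta)\,4^{-j}.
\end{equation}

\section{Arbitrary Missing Fractions}\label{secAmp}

The bound (\ref{pair}) needs almost all values to be missing. We remove this need by two encodings, one using more parents and one using more categories. Each applies the same randomized map to $P$ and to $Q$, and the original variables are functions of the new ones. Hence neither changes $h(P,Q)$.

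\head{More parents}
Take a network with at most two parents per node, whose variables are bit strings. Replace each variable by $s$ strings that are uniform subject to having the variable as their sum. The first $s-1$ can be taken as roots. The last has as parents these and the strings of the original parents, at most $3s-1$ in all. If one of the $s$ strings is missing, the observed ones are uniform and independent of everything else. So a unit of the new network with missing probability $\delta$ is equivalent to a unit of the old one with missing probability $\delta'$, where
\begin{equation}\label{split}
 1-\delta'=(1-\delta)^s .
\end{equation}

\head{More categories}
Let $L\ge1$. We encode the two laws of a circuit as networks with at most two parents per node and at most $2^{9L}$ categories. Give each variable $v$ of the circuit $L$ \emph{keys}, or a single key if $v$ is a terminal. The keys are independent uniform strings of $9L$ bits. Let $r_\kappa$ be the first bit of key $\kappa$, let $r_v$ be the sum of the $r_\kappa$ over the keys of $v$, and let $m_v:=\omega_v+r_v$ be the \emph{masked value}.

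In these terms the gates impose two kinds of relations. Let $w$ be the increment of a gate, $A$ its set of incoming control wires, and $u,u'$ the incoming and outgoing wires of one of its registers. Then
\begin{align}
 m_w&=r_w+\prod_{v\in A}(m_v+r_v)&&\mbox{for a deterministic gate,}\label{R1}\\
 m_u+m_{u'}&=r_u+r_{u'}+[m_w+r_w]&&\mbox{with the bracket for targets only.}\label{R2}
\end{align}
A relation involves at most three variables, hence at most $3L$ keys. Its right side expands as
\[
 f_0+\sum_\kappa f_\kappa+\sum_{\{\kappa,\kappa'\}}f_{\kappa\kappa'},
\]
with sums over all these keys and all their pairs, and some terms possibly zero. Here $f_0$ depends on at most two masked values, $f_\kappa$ on $r_\kappa$ and at most one masked value, and $f_{\kappa\kappa'}$ on $r_\kappa$ and $r_{\kappa'}$.

For each relation and each ordered pair of its keys, reserve a new bit $\xi_{\kappa\kappa'}$ of the key $\kappa$. A variable occurs in at most three relations, so $1+3(3L-1)\le9L$ bits suffice. The \emph{messages} of the relation are
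\[
 f_0,\qquad g_\kappa:=f_\kappa+\sum_{\kappa'\ne\kappa}\xi_{\kappa\kappa'},\qquad g_{\kappa\kappa'}:=f_{\kappa\kappa'}+\xi_{\kappa\kappa'}+\xi_{\kappa'\kappa},
\]
with one $g_{\kappa\kappa'}$ for each unordered pair. They add up to the right side of the relation. The variables of the new network are the keys, the masked values, the messages, the partial sums of the messages of each relation in a fixed order, and the unmasked values of the terminals.

Two parents per node suffice for the encoding of $P$. Its roots are the keys, the unmasked initial terminals and the masked coins, which are all independent. Every message and every partial sum is a function of at most two variables. A masked deterministic increment is the last partial sum of (\ref{R1}). A masked outgoing wire is the masked incoming wire plus the last partial sum of (\ref{R2}). At a terminal, the single key converts between the masked and the unmasked value. For $Q$ we start from the final terminals and visit the gates in reverse. At each gate we use (\ref{R2}) for the controls, then (\ref{R1}), then (\ref{R2}) for the targets.

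Now let each new variable be missing with probability $\delta'$, and fix the missing set. We give away all masked values, messages and partial sums. Condition on the trace, on all the bits $r_\kappa$ and on the observed keys, and consider one relation. The messages that involve no missing key are functions of the masked values and the observed keys. Regard the other messages as the vertices of a graph, in which each bit $\xi_{\kappa\kappa'}$ of a missing key $\kappa$ joins $g_\kappa$ to $g_{\kappa\kappa'}$. This graph is connected, since any two missing keys have a message in common. Every edge adds an independent fair bit to both of its ends. Hence these messages are uniform subject to their sum, which the left side of the relation and the remaining messages determine. Different relations use different bits.

So all that is seen can be generated from the masked values, the observed keys and the observed unmasked terminals. Among these, the masked value of a variable with a missing key is an independent fair bit. Consequently the observation is a randomized function of the values $\omega_v$ for which all keys, or the unmasked value, are observed. These events are independent over $v$, and
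\begin{equation}\label{keys}
 \Pr[\mbox{a terminal is hidden}]=\delta'^2,\qquad\Pr[\mbox{another variable is revealed}]=(1-\delta')^L .
\end{equation}

\head{The lower bound}
Put $\lambda:=-\ln(1-\delta)$ and $s:=\lfloor(d+1)/3\rfloor$. Then $3s-1\le d$ and $s\ge d/4$.

If $k<2^9$, condition (\ref{cond}) gives $s\lambda\ge10$. We apply the first encoding to $\CC_*$. By (\ref{split}), the bound (\ref{pair}) applies with $\theta=1/2$.

If $k\ge2^9$, let $L:=\lfloor\frac19\log_2k\rfloor\ge\frac1{18}\log_2k$, so that (\ref{cond}) gives $sL\lambda\ge10$. We apply the second encoding and then the first. By (\ref{split}) and (\ref{keys}), the bound (\ref{pair}) applies with $\theta=\delta^2$.

In both cases we obtain, for every $j\ge1$, two networks on $N\le Cj^{a_1}$ variables with
\begin{equation}\label{final}
 h(P_0,P_1)\ge2^{-j}/18,\qquad h(P_0^\delta,P_1^\delta)\le Cj\,4^{-j}.
\end{equation}
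Let $j$ be the least integer that makes the last bound at most $1/(8n)$. Then $j\le C\ln n$ and $2^{-j}\ge c/\sqrt{n\ln n}$. Inserting this into (\ref{assouad}) proves the lower bound in (\ref{slow}), with $a=a_1+\frac12$.

\section{Known Orders and Trees}\label{secFast}

It remains to prove the upper bound in (\ref{fast}) for a known order and for $d=1$. That these cases are special can be anticipated from Daskalakis and Pan \cite{DP17}, who bound the Hellinger distance of two such networks by distances of small marginals. We give polynomial-time procedures. They estimate each \emph{difference} of mutual informations on the units where both terms are observed, which restores the cancellation of errors.

\head{Differences of mutual informations}
For a node $v$ and candidate parent sets $U,U'$, write $\Delta:=I_v(U)-I_v(U')$. We construct statistics $B_v(U,U')$ such that, with probability at least $1-C/n$ and for all $v,U,U'$,
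\begin{equation}\label{B}
 B_v(U,U')\le\Delta,\qquad\mbox{and}\qquad B_v(U,U')\ge\tfrac12\Delta-\zeta\quad\mbox{if }X_v\perp X_{U'}\,|\,X_U ,
\end{equation}
where $\zeta:=C\ell^2/n$.

Compute the tables $\hat\pi$ from the first half of the sample, and condition on it, assuming (\ref{beta}). For each of the $m$ remaining units, let $Z:=\ln[\hat\pi(x_v|x_U)/\hat\pi(x_v|x_{U'})]$ if $v$, $U$ and $U'$ are all observed, and $Z:=0$ otherwise. Put $q:=(1-\delta)^{|U\cup U'|+1}$ and $b:=\ln(n+k)$. All conditional entries are at least $e^{-b}$, so $|Z|\le b$. Moreover
\[
 E[Z]=q\,\big(\Delta-\eps_v(U)+\eps_v(U')\big).
\]

For $y\le b$ we have $y^2\le(b+2)(y-1+e^{-y})$. This follows from $e^{-y}\ge1-y+y^2/2$ for $y\le0$, and from $e^{-y}\ge(2-y)/(2+y)$ for $y\ge0$. So a log-likelihood ratio that is at most $b$ has second moment at most $b+2$ times the divergence. Write $Z$ as the difference of the log-ratios of $P(x_v|x_{U\cup U'})$ to the two estimated tables. Under the conditional independence their means are $\Delta+\eps_v(U')$ and $\eps_v(U)$, and hence
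\[
 E[Z^2]\le2(b+2)\,q\,(\Delta+2\beta).
\]

Let $\alpha:=1/(8(b+2))$, and let $Y$ be the sum of $\ln(1+\alpha Z)$ over the $m$ units. Apply Markov's inequality to $e^Y$ and $e^{-Y}$, using $1/(1+y)\le1-y+2y^2$ for $|y|\le\frac12$. With a suitable $\ell':=C\ell$ and probability at least $1-1/n$, for all $v,U,U'$,
\[
 m\alpha\big(E[Z]-2\alpha E[Z^2]\big)-\ell'\ \le\ Y\ \le\ m\alpha E[Z]+\ell' .
\]
Define $B_v(U,U'):=(Y-\ell')/(m\alpha q)-\beta$. The right inequality gives $B_v(U,U')\le\Delta$. Under the conditional independence, the left one gives $B_v(U,U')\ge\frac12\Delta-3\beta-2\ell'/(m\alpha q)$. This proves (\ref{B}). We work on this event below, since its complement adds only $C/n$ to the risk.

\head{Known order}
For each $v$, the candidates are the sets of at most $d$ predecessors. Choose a candidate $\hat G_v$ with $B_v(U,\hat G_v)\le0$ for all candidates $U$. The true parent set qualifies, because it maximizes $I_v$. Given its true parents, $v$ is independent of its other predecessors. So (\ref{B}) yields $I_v(G^*_v)-I_v(\hat G_v)\le2\zeta$, and (\ref{CL}) gives $D(P\|\hat P_{\hat G})\le p(2\zeta+\beta)$.

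\head{Trees}
For $d=1$, the distribution $P$ is Markov on some spanning tree $G^*$. The score of a tree is the sum of the pairwise mutual informations $I_{uv}$ over its edges. We first find symmetric weights $W$ with
\[
 W_{vu}-W_{vu'}\ \ge\ B_v(\{u\},\{u'\})\qquad\mbox{for all distinct }v,u,u' .
\]
By (\ref{B}) the true mutual informations are a solution. These are difference constraints, so the Bellman--Ford algorithm finds one. We then take a maximum spanning tree $\hat G$ for $W$.

The analysis follows the exchange argument of \cite{BGPV21}. Each edge of $\hat G$ has a path in $G^*$ between its ends. Any $i$ edges of $\hat G$ form a forest, so their paths cover at least $i$ edges. By Hall's theorem we can match each edge $\{u,z\}$ of $\hat G$ to a distinct edge $\{v,w\}$ on its path, with the nodes in the order $u,v,w,z$. Now $w$ separates $v$ from $z$, and $v$ separates $z$ from $u$. So (\ref{B}) gives
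\[
 W_{vw}-W_{vz}\ge\tfrac12(I_{vw}-I_{vz})-\zeta,\qquad W_{vz}-W_{uz}\ge\tfrac12(I_{vz}-I_{uz})-\zeta ,
\]
where the first is trivial if $w=z$ and the second if $u=v$. Adding both over all edges, and using the maximality of $\hat G$, we get $0\ge\frac12(S(G^*)-S(\hat G))-2p\zeta$. By (\ref{CL}), $D(P\|\hat P_{\hat G})\le p(4\zeta+\beta)$. This completes the proof of (\ref{fast}).

\section{Applications}\label{secApp}

\head{Selecting a graph}
The loss in (\ref{slow}) lies in the choice of the graph. Indeed, by (\ref{CL}) the tables cost only $p\beta$, for all graphs at once. Assume $d\ge2$ and (\ref{cond}), and let $C(\ln n)^a\le p\le\sqrt n$ with $n$ large. Applying (\ref{slow}) to $\hat P_{\hat G}$ shows that every rule $\hat G$ for selecting a graph satisfies
\[
 \sup_P\ E\big[S(G^*)-S(\hat G)\big]\ \ge\ \frac{c\,p}{\sqrt n\,(\ln n)^a}.
\]
Thus the width $n^{-1/2}$ that Hutter and Zaffalon found for one mutual information is, up to logarithms, the true worst-case price per node. Using the partially observed units, as they do, or the full likelihood, may improve the constants. It cannot improve the exponent.

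\head{Deciding between two models}
One may wish to read data until one structure is supported with high probability \cite{HZ05}. By (\ref{final}) there are two fully specified networks that a test separates with $O(1/\eta)$ complete units, but not with fewer than $c/(\eta^2\ln(1/\eta))$ incomplete ones. Section \ref{secFast} shows that prior knowledge of the order, for instance from the timing of the measurements, restores the complete-data rate of learning.

\head{Scope}
The lower bound is a worst-case statement, and we have not tried to optimize its large constants. For binary variables the proof works with $40$ in place of $720$. The hard networks have deterministic tables. Since the risk of an estimator is continuous in $P$, the bound also holds over strictly positive networks. It says nothing about tables whose entries are bounded away from zero by a constant.

\section{Conclusions}\label{secConc}

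This paper has shown that a fixed fraction of values missing completely at random, however small, can square the number of observations needed to learn a Bayesian network. Under condition (\ref{cond}) the minimax error is $p/\sqrt n$ up to logarithmic factors, and mutual information from the available cases attains it. Two parents per node are enough for this to happen. With one parent per node, or with a known order, the complete-data error $p/n$ is attained efficiently at every missing fraction.

We have not determined the rate for $d\ge2$ and an unknown order when $\delta$ is positive but too small for (\ref{cond}). The simplest case left is that of binary variables with two parents and any number of children.

\end{document}
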